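\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\IMC}{\mathsf{IMC}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title{\bf Inductive matrix completion versus bilinear regression:\\ a Le Cam analysis with random and fixed masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank bilinear regression and inductive matrix completion have the same estimation rate. We ask when they are the same statistical experiment. For incoherent side information and randomly sampled entries, we determine their Le Cam distance up to constants whenever the rank or the kurtosis of the features is bounded. With $d$ features of bounded kurtosis on each side and rank $r$, the models are asymptotically equivalent if and only if the number $m$ of observations satisfies $m\gg r^2d^2$. We then fix the observed positions and show that the threshold moves to $rd^3$. Between the two thresholds the models are equivalent, although for a typical fixed set of positions both deficiencies tend to one.
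\end{abstract}

\section{Introduction}

In bilinear regression one observes an $n\times q$ response matrix with mean $XMZ$, where $X$ and $Z$ are known and the $p\times k$ matrix $M$ is unknown \cite{PR}. In inductive matrix completion one observes only $m$ noisy entries of $XMZ$ \cite{JD,ZN,YM}. We call the list of observed positions the \emph{mask}. Mai \cite{Mai} analyses the two problems side by side when $M$ has rank $r$, and obtains parallel oracle inequalities and contraction results. Up to logarithms, the rates are $r(p+k)/(nq)$ and $r(p+k)/m$. This suggests a stronger question: can the data of each model be converted into data of the other, without knowing $M$? If so, every test, confidence set or credible set transfers together with its guarantees.

Such conversions are measured by the Le Cam distance \cite{LeCam}. Equivalence of random-design nonparametric regression and white noise is proved in \cite{BCLZ,Reiss,Kroll}, and Wang \cite{Wang} compares trace regression with quantum tomography. The closest tool for our question is Theorem 3.1 of Rei\ss{} \cite{Reiss}, which bounds the distance for a given design through its empirical Gram matrix. For $p=k=d$, its Hilbert--Schmidt bound vanishes when $m\gg d^4$. Its other bound, combined with a preliminary low-rank estimator, leads to $m\gg rd^3$. To our knowledge, no sharp threshold has been published for our two models.

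We show that there are two thresholds. With a random mask and fixed rank, the distance has the exact order
\[
\min\Bigl\{1,\sqrt{(p^2\kappa_Z+k^2\kappa_X)/m}\Bigr\}
\]
for all incoherent $X$ and $Z$, where $\kappa_X,\kappa_Z$ are the kurtoses of the features. With bounded kurtoses and any rank, it has the order $\min\{1,r(p+k)/\sqrt m\}$. For a typical \emph{fixed} mask the threshold is instead $rd^3$. Hence no argument that establishes equivalence one mask at a time can reach the random-mask threshold $r^2d^2$ when $r=o(d)$.

Our conversion of complete data into incomplete data chooses the mask after looking at the data. Its analysis uses the sample splitting of Nussbaum \cite{Nussbaum}, a central limit theorem in total variation, and a logarithm-free bound on sample covariance matrices. The lower bound for fixed masks uses a low-rank prior whose factors have a truncated Gaussian posterior.

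Random masks are treated in Section \ref{sc_random} and fixed masks in Section \ref{sc_fixed}. Section \ref{sc_ex} gives examples, and Section \ref{sc_conc} lists what remains open. Appendix \ref{sc_proofs} contains the proofs.

\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors, matrices and tensors, and $\|\cdot\|_{\op}$ for the operator norm. The operator $a\otimes a$ maps $b$ to $\langle a,b\rangle a$. A symmetric operator $W$ has positive and negative parts $W_\pm\succeq0$. The $L^j$ norm of a random variable is $\|\cdot\|_j$, and $G$ is a standard Gaussian element of $\R^{p\times k}$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\ll b$ if $a/b\to0$. Total variation distance, $\TV$, takes values in $[0,1]$.

\section{Random masks}
\label{sc_random}
\subsection{Model}
Let $X\in\R^{n\times p}$ and $Z\in\R^{k\times q}$ have ranks $p$ and $k$. The parameter $M$ ranges over the $p\times k$ matrices of rank at most $r$, where $1\le r\le\min(p,k)$. In the experiment $\IMC$ we observe $(\mathcal I_i,Y_i)_{i\le m}$, where
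\[
Y_i=(XMZ)_{\mathcal I_i}+\sigma\xi_i .
\]
The positions $\mathcal I_i$ are uniform on $\{1,\dots,n\}\times\{1,\dots,q\}$, the $\xi_i$ are standard Gaussian, all are independent, and $\sigma$ is known. In the experiment $\BR$ we observe
\[
Y=XMZ+E,\qquad E_{ij}\ \text{i.i.d.}\ \cN(0,\sigma^2nq/m).
\]
This noise level gives the two experiments the same Fisher information.

For experiments $\mathsf E=(P_M)$ and $\mathsf F=(P'_M)$, the error of simulating $\mathsf F$ from $\mathsf E$ is the deficiency
\[
\delta(\mathsf E,\mathsf F)=\inf_{\mathcal K}\sup_M\TV(\mathcal KP_M,P'_M),
\]
where $\mathcal K$ ranges over Markov kernels. The Le Cam distance $\Delta(\mathsf E,\mathsf F)$ is the larger of the two deficiencies.

\subsection{Side information}
Invertible changes of features preserve the rank, so we may take $X^\top X=n\I$ and $ZZ^\top=q\I$. Let $x$ be a uniformly chosen row of $X$, and $z$ an independent uniformly chosen column of $Z$. We use the usual incoherence condition.

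\begin{assume}\label{as}
Almost surely, $\|x\|^2\le\mu p$ and $\|z\|^2\le\mu k$.
\end{assume}

\noindent Define
\[
\kappa_X=\max_{\|u\|=1}\E\langle x,u\rangle^4,\qquad
\kappa_Z=\max_{\|v\|=1}\E\langle z,v\rangle^4,\qquad
Q=p^2\kappa_Z+k^2\kappa_X .
\]
Then $1\le\kappa_X\le\mu p$ and $1\le\kappa_Z\le\mu k$.

\subsection{Theoretical results}

\begin{theorem}\label{th_up}
Under Assumption \ref{as},
\[
\delta(\IMC,\BR)\lesssim\frac{\mu^2r^2Q}{m},\qquad
\delta(\BR,\IMC)\lesssim\sqrt{\frac{\mu^2r^2Q}{m}} .
\]
\end{theorem}

Nothing is assumed about the singular values or singular vectors of $M$. The first conversion is a debiasing step with sample splitting, of the kind used in \cite{XY} for linear forms. Here its output is nearly Gaussian jointly in all $pk$ coordinates. Any procedure for bilinear regression, such as the quasi-posterior of \cite{Mai}, can be applied to it, and the law of the result changes by $O(\mu^2r^2Q/m)$ in total variation.

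\begin{theorem}\label{th_low}
Under Assumption \ref{as}, if $p,k\ge3$ and $m\ge100$, then
\[
\delta(\BR,\IMC)\ge c_\mu\min\Bigl\{1,\sqrt{\frac{Q+r^2(p+k)^2}{m}}\Bigr\},
\]
where $c_\mu>0$ depends only on $\mu$.
\end{theorem}

The two theorems give the following.

\begin{corollary}\label{co_random}
Under the assumptions of Theorem \ref{th_low},
\begin{align*}
\Delta(\BR,\IMC)&\asymp\min\{1,\sqrt{Q/m}\}&&\text{with constants depending only on $\mu,r$},\\
\Delta(\BR,\IMC)&\asymp\min\{1,r(p+k)/\sqrt m\}&&\text{with constants depending only on $\mu,\kappa_X,\kappa_Z$}.
\end{align*}
\end{corollary}

\begin{remark}
The proofs use uniform sampling only through the independence of $x$ and $z$. They apply to any product distribution $\Pi$ with full support, if $E_{ij}$ has variance $\sigma^2/(m\Pi_{ij})$ and the normalization and kurtoses are taken under $\Pi$.
\end{remark}

\section{Fixed masks}
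\label{sc_fixed}
\subsection{Model}
For a list $\omega$ of $m$ positions, let $\IMC_\omega$ be the experiment $\IMC$ with the mask fixed at $\omega$. Let $x_i,z_i$ be the features of the $i$-th position and $\phi_i=x_iz_i^\top$. The imbalance of the mask is the following operator on $\R^{p\times k}$:
\[
W=S-\I,\qquad S=\frac1m\sum_{i=1}^m\phi_i\otimes\phi_i .
\]
Put $d=\max(p,k)$, $\eta=\|W\|_{\op}$ and $a_\pm=\Tr(W_\pm)/(\eta d^2)\in[0,1]$.

\subsection{Theoretical results}
The next theorem is deterministic and does not need Assumption \ref{as}.

\begin{theorem}\label{th_fixed}
There is an absolute constant $c$ such that every mask with $0<\eta\le1/(2\sqrt r)$ satisfies $\Delta(\BR,\IMC_\omega)\le c\eta\sqrt{rd}$ and
\[
\delta(\BR,\IMC_\omega)\ge1-\frac{c}{a_+^4\eta^2rd},\qquad
\delta(\IMC_\omega,\BR)\ge1-\frac{c}{a_-^4\eta^2rd}.
\]
\end{theorem}

The upper bound is a localized form of \cite[(3.6)]{Reiss}; the contribution is the pair of lower bounds. They come from matrices whose singular values are too small to be separated from the noise. The posterior then spreads over all $pk$ directions, so the whole spectrum of $W$ matters.

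\begin{corollary}\label{co_fixed}
Let $d\to\infty$ with $\mu,\kappa_X,\kappa_Z$ and $d/\min(p,k)$ bounded, and draw $\omega$ as in Section \ref{sc_random}.
\begin{enumerate}
\item If $m\gg rd^3$, then $\Delta(\BR,\IMC_\omega)\to0$ in probability.
\item If $rd^2\ll m\ll rd^3$, then $\delta(\BR,\IMC_\omega)\to1$ and $\delta(\IMC_\omega,\BR)\to1$ in probability.
\end{enumerate}
In particular, for $r^2d^2\ll m\ll rd^3$, both conditional deficiencies tend to one while $\Delta(\BR,\IMC)\to0$.
\end{corollary}

\begin{remark}\label{rm_bounded}
In \cite{Mai} the entries of $XMZ$ are bounded by a constant $C$. Our upper bounds remain valid under this restriction. Under Assumption \ref{as}, the lower bounds on $\delta(\BR,\IMC)$ and $\delta(\BR,\IMC_\omega)$ decrease by at most $2nq\exp\{-C^2m/(2\sigma^2\mu^2pk)\}$.
\end{remark}

\section{Examples}
\label{sc_ex}
The following designs all have $\mu=1$, yet their thresholds differ.

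\emph{Factorial features.} Let the coordinates of $x$, and those of $z$, be four-wise independent uniform signs. Then $\kappa_X,\kappa_Z\le3$. For $p=k=d$ and fixed rank, consistent estimation needs about $d$ observations. Equivalence has threshold $d^2$ with a random mask and $d^3$ with a typical fixed mask, however large $n$ and $q$ are.

\emph{Group indicators.} Let the features encode $p$ groups of rows of equal size and $k$ groups of columns of equal size. Then $\kappa_X=p$ and $\kappa_Z=k$. For fixed rank, the random-mask threshold is $pk(p+k)$. Ordinary matrix completion is the case $p=n$, $k=q$.

\emph{Reduced rank regression with missing responses.} Let $X$ be factorial and $Z$ a multiple of the identity. For fixed rank, the random-mask threshold is $p^2q+q^2$.

\section{Discussion and conclusion}
\label{sc_conc}
We have determined when inductive matrix completion can be identified with bilinear regression. The answer depends on the fourth moments of the side information, and on whether the mask is regarded as random or given.

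Several cases are not settled. When the rank and a kurtosis both grow, Theorems \ref{th_up} and \ref{th_low} can differ by a factor of order at most $\min\{r,\sqrt{\kappa_X+\kappa_Z}\}$. We have no matching lower bound for $\delta(\IMC,\BR)$ alone. We do not treat non-product sampling, and Corollary \ref{co_fixed} requires comparable $p$ and $k$. Finally, we do not claim that our kernels run in polynomial time.

\appendix
\section{Appendix: proofs}
\label{sc_proofs}

Identify $\R^{p\times k}$ with $\R^N$, where $N=pk$. Let $\phi=xz^\top$, so that $\E\,\phi\otimes\phi=\I$, and let $\phi'=x'z'^\top$ be an independent copy. Put
\[
L=\mu^2pk,\qquad\Lambda=(\E\langle\phi,\phi'\rangle^4)^{1/2},\qquad\Gamma=\max(L,\Lambda).
\]
Then $\|\phi\|^2\le L$ and $N\le\min(L,\Lambda)$. Since $\E\langle x,x'\rangle^4\le\kappa_X\E\|x\|^4\le\mu p^2\kappa_X$, and likewise for $z$, we have $\Lambda\le\mu Q/2$. Also $Q\ge2pk$, so
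\begin{equation}\label{eq_gamma}
\Gamma\le\mu^2Q .
\end{equation}
Write $\theta=M/\sigma$, and indicate the sample size by a superscript. In $\IMC^m$ we observe the mask and $y_i=\langle\phi_i,\theta\rangle+\xi_i$. By sufficiency, $\BR^m$ amounts to observing $mX^\top YZ^\top/(\sigma nq)\sim\cN(m\theta,m\I)$. Each is equivalent to a product of two experiments of the same type whose sizes add up to $m$.

\subsection{Preliminary lemmas}

We first need a covariance bound. Under four moments, the general bound of \cite{Tikh} has a logarithmic factor that we must avoid. We combine the differential operators of \cite{MSS} with the second-moment method for characteristic polynomials of \cite{BCG}.

\begin{lemma}\label{le_cov}
For a random mask and $0<u\le1$, we have $\PP(\|W\|_{\op}>u)\lesssim\Gamma/(mu^2)$.
\end{lemma}

\begin{proof}
Put $R=4/u$. We may assume that $R^2\Gamma/m$ is below a small absolute constant. Fix $t\in[m/2,2m]$. Keep a Poisson$(t)$ number of the points $a_i=\phi_i/\sqrt t$ from an infinite i.i.d.\ sequence. They form a Poisson process whose intensity $\nu$ satisfies $\int a\otimes a\,d\nu=\I$.

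On polynomials in an $N\times N$ matrix, let $\partial_a$ be the derivative in the direction $a\otimes a$, and let $D_a=\|a\|^2-\partial_a$. These operators commute. Define the entire function
\[
F(w)=e^{-wN}\Bigl[\prod_i(1+wD_{a_i})\det\Bigr]\bigl((1+w)\I\bigr).
\]
The determinant is affine in each rank-one direction. Since $R\|a_i\|^2\le1/R$, for $w\in[-R,R]$ we get
\begin{equation}\label{eq_F}
F(w)=e^{-wN}\prod_i(1+w\|a_i\|^2)\,\det\Bigl((1+w)\I-w\sum_i\frac{a_i\otimes a_i}{1+w\|a_i\|^2}\Bigr).
\end{equation}

The operator $\E\prod_i(1+wD_{a_i})=\exp(w\int D_a\,d\nu)$ is $e^{wN}$ times translation by $-w\I$. Hence $\E F(w)=1$. For the same reason, the iterated difference of $F(w)$ under the addition of points $b_1,\dots,b_j$ has expectation
\[
w^j[D_{b_1}\cdots D_{b_j}\det](\I)=w^j\det(\operatorname{diag}H-H),\qquad H=(\langle b_l,b_{l'}\rangle)_{l,l'\le j}.
\]
The equality is the expansion in principal minors, because $[\prod_{l\in J}\partial_{b_l}\det](\I)=\det H_{J,J}$. By \cite[Theorem 1.1]{LP}, the variance of a square-integrable Poisson functional is the sum over $j\ge1$ of the squared $L^2(\nu^j)$ norms of these expected differences, divided by $j!$. Our functional is square integrable, as it grows at most exponentially in the number of points. Hadamard's inequality now gives
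\[
\E|F(w)-1|^2\le\sum_{j\ge2}\frac{|w|^{2j}}{j!}\sum_\pi\int\prod_{l=1}^j\langle b_l,b_{\pi(l)}\rangle^2\,d\nu^j ,
\]
where $\pi$ ranges over the maps of $\{1,\dots,j\}$ to itself without fixed points.

Integrate out, one at a time, the indices $l$ that have no remaining preimage. Each gives a factor $\|b_{\pi(l)}\|^2\le L/t$. What remains is a union of cycles of lengths $\ell\ge2$. Each cycle gives the trace of the $\ell$-th power of the kernel $\langle b,b'\rangle^2$ on $L^2(\nu)$. This kernel has Hilbert--Schmidt norm $\Lambda/t$, so the trace is at most $(\Lambda/t)^\ell$. There are at most $e^jj!$ maps, whence
\[
\E|F(w)-1|^2\le\sum_{j\ge2}(e|w|^2\Gamma/t)^j .
\]

By Cauchy's formula, $\sup_{|w|\le R}|F(w)-1|$ is at most twice the average of $|F-1|$ on $|w|=2R$. So, outside an event of probability $O(R^2\Gamma/m)$, $F$ has no zero in $[-R,R]$. The matrix in \eqref{eq_F} equals $\I$ at $w=0$, so it is then positive definite at $w=\pm R$. Therefore
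\[
(1-1/R)^2\,\I\preceq\sum_ia_i\otimes a_i\preceq(1+1/R)^2\,\I .
\]
Apply this with $t=(1\pm1/R)m$. The two Poisson counts lie on the corresponding sides of $m$, except with probability $O(R^2/m)$. By monotonicity, $(1-u/4)^3\I\preceq S\preceq(1+u/4)^3\I$, which implies $\|W\|_{\op}\le u$.
\end{proof}

The next lemma compares the experiments near zero, with no rank constraint. It uses Lindeberg's replacement method and the standard moment expansion of Gaussian mixtures. For $h\in\R^{p\times k}$, put
\[
f=\langle\phi,h\rangle,\qquad\Psi(h)=\E[e^{f^2}-1-f^2],\qquad\varepsilon(h)=m\Psi(h)+\Gamma/m .
\]

\begin{lemma}\label{le_local}
Let $P_h$ be the law of the data of $\IMC^m$ at $\theta=h$, and $P_h^T$ the law of $T=\sum_iy_i\phi_i$. There is a kernel $\mathcal K$, not depending on $h$, such that
\[
\TV\bigl(P_h^T,\cN(mh,m\I)\bigr)\lesssim\varepsilon(h),\qquad
\TV\bigl(\mathcal K\cN(mh,m\I),P_h\bigr)\lesssim\sqrt{\varepsilon(h)} .
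\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon(h)$ is below a small absolute constant. Put $a=\|f\|_4$ and $s=m/6$. Then $\|h\|\le a\le1$ and $a^4\le2\Psi(h)$.

\emph{Replacing one summand.} Let $y=f+\xi$ and $\zeta\sim\cN(h,\I)$, both independent of $G$. We claim that
\begin{equation}\label{eq_step}
\TV(y\phi+\sqrt sG,\ \zeta+\sqrt sG)\lesssim a^4+\Lambda/s^2 .
\end{equation}
Replace $y$ by $\bar y=g+\xi$, where $g=f\mathbf 1_{|f|\le1}$. This costs at most $a^4$. The likelihood ratios of $\cN(v,s\I)$ and $\cN(v',s\I)$ with respect to $\cN(0,s\I)$ have inner product $e^{\langle v,v'\rangle/s}$. By Cauchy--Schwarz, the square of the remaining distance is therefore at most
\begin{equation}\label{eq_series}
\sum_{j\ge1}\frac{\|A_j\|^2}{j!\,s^j},\qquad A_j=\E(\bar y\phi)^{\otimes j}-\E\zeta^{\otimes j}.
\end{equation}
For a function $w$ of $\phi$ and $j\le3$, H\"older's inequality gives
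\[
\|\E[w\phi^{\otimes j}]\|^2=\E[w(\phi)w(\phi')\langle\phi,\phi'\rangle^j]\le\|w\|_{4/(4-j)}^2\Lambda^{j/2}.
\]
We have
\[
A_1=\E[(g-f)\phi],\qquad A_2=\E[g^2\phi^{\otimes2}]-h^{\otimes2},\qquad A_3=\E[(g^3+3g)\phi^{\otimes3}]-\E\zeta^{\otimes3}.
\]
Here $\|g-f\|_{4/3}\le a^3$, $\|g^2\|_2\le a^2$, $\|g^3+3g\|_4\le4a$ and $\|\E\zeta^{\otimes3}\|\le a^3+3a\sqrt N$. Thus, for $j\le3$,
\[
s^{-j/2}\|A_j\|\lesssim a^{4-j}(\Lambda/s^2)^{j/4}\le a^4+\Lambda/s^2 .
\]
For $j\ge4$, with $\zeta'$ an independent copy of $\zeta$,
\begin{align*}
\|\E(\bar y\phi)^{\otimes j}\|^2&\le\bigl(\E(1+|\xi|)^j\bigr)^2L^{j-4}\Lambda^2\le8^jj!\,L^{j-4}\Lambda^2,\\
\|\E\zeta^{\otimes j}\|^2&=\E\langle\zeta,\zeta'\rangle^j\le(4j\sqrt N)^j\le j!\,(4e\sqrt N)^j .
\end{align*}
Since $L/s$ is small, these terms contribute $O(\Lambda^2/s^4)$ to \eqref{eq_series}. This proves \eqref{eq_step}.

\emph{Replacing all summands.} Let $m_1=\lfloor m/2\rfloor$. By Lemma \ref{le_cov}, $\sum_{i\le m_1}\phi_i\otimes\phi_i\succeq s\I$ except with probability $O(\Gamma/m)$. Conditionally on such positions, the sum of the first $m_1$ terms of $T$ contains an independent $\cN(0,s\I)$ component. So \eqref{eq_step} lets us replace the other terms, one by one, by copies of $\zeta$. These copies in turn contain such a component, which lets us replace the first $m_1$ terms. The total cost is $O(ma^4+\Gamma/m)$, proving the first bound.

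\emph{The reverse kernel.} Let $\mathcal K(t,\cdot)$ be the conditional law under $P_0$ of the whole data set, including the mask, given $T=t$. Put $U=\sum_i\langle\phi_i,h\rangle^2-m\|h\|^2$. The finite measure $\tilde P=e^{U/2}P_h$ has density $\exp(\langle T,h\rangle-m\|h\|^2/2)$ with respect to $P_0$. This is a function of $T$, so $\mathcal K\tilde P^T=\tilde P$. Since $\E e^{U/2}\ge1$ by Jensen's inequality,
\[
\TV(\mathcal KP_h^T,P_h)\le\E|e^{U/2}-1|\le(\E e^U-1)^{1/2}\le(e^{m\Psi(h)}-1)^{1/2}.
\]
The last step uses $\E e^{f^2}\le e^{\|h\|^2+\Psi(h)}$. Adding the first bound completes the proof.
\end{proof}

\begin{lemma}\label{le_pilot}
In each of $\BR^m$ and $\IMC^m$ there is a randomized estimator $\hat\theta$ such that, for all $\theta$ of rank at most $r$,
\[
\E\min\{1,m\Psi(\theta-\hat\theta)\}\lesssim\mu^2r^2Q/m .
\]
\end{lemma}

\begin{proof}
By adding noise to the least squares estimator we can produce $\tilde\theta=\theta+\sqrt{2/m}\,G$. In $\IMC^m$ this requires $S\succeq\I/2$, which fails with probability $O(\Gamma/m)$. By \eqref{eq_gamma} we may ignore that event.

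For an integer $l\ge2$, let $A_l$ be the unit ball of the norm dual to $u\mapsto\|\langle x,u\rangle\|_{2l}$. Define $B_l$ in the same way from $z$, and put
\[
\|H\|_{(l)}=\sup_{u\in A_l,\,v\in B_l}u^\top Hv,\qquad
w_l=\sqrt{2l}\,(\mu^2QL^{l-2})^{1/(2l)},\qquad
\|H\|_\star=\sup_{l\ge2}\frac{\|H\|_{(l)}}{w_l}.
\]
The Gaussian width of $A_l$ is at most $\sqrt{2l\mu p}$. Its Euclidean radius is at most both $\sqrt{\mu p}$ and $(\kappa_X(\mu p)^{l-2})^{1/(2l)}$. The analogous bounds hold for $B_l$. Chevet's inequality \cite[Section 8.7]{Ver} gives
\[
\E\|G\|_{(l)}\lesssim\mathrm{width}(A_l)\,\mathrm{radius}(B_l)+\mathrm{width}(B_l)\,\mathrm{radius}(A_l)\le2w_l .
\]
The norm $\|\cdot\|_{(l)}$ is $w_l/\sqrt{2l}$-Lipschitz. Gaussian concentration gives $\PP(\|G\|_\star>c+t)\le\sum_{l\ge2}e^{-lt^2}$, so $\E\|G\|_\star^4\lesssim1$.

Let $\hat\theta$ minimize $\|\tilde\theta-\cdot\|_\star$ over matrices of rank at most $r$. Then $h=\theta-\hat\theta$ has rank at most $2r$, and $\|h\|_\star^2\le8\|G\|_\star^2/m$. Equip the row space of $h$ with the norm $b\mapsto\|\langle z,b\rangle\|_{2l}$. John's ellipsoid theorem and the Hahn--Banach theorem provide $v_i\in B_l$ and $c_i\ge0$ with $\sum c_i\le2r$, such that $\|\langle z,b\rangle\|_{2l}^2\le\sum_ic_i\langle v_i,b\rangle^2$ on this space. Substituting $b=h^\top x$ and taking the $L^l$ norm in $x$ gives $\|x^\top hz\|_{2l}^2\le2r\|h\|_{(l)}^2$.

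With $t=32er\|G\|_\star^2/m$, it follows that $\E_\phi\langle\phi,h\rangle^{2l}\le l!\,t^l\mu^2QL^{l-2}$. Hence $\Psi(h)\le2\mu^2Qt^2$ when $tL\le1/2$. Finally, $\E t^2\lesssim r^2/m^2$ and $\PP(tL>1/2)\lesssim rL/m$.
\end{proof}

The last lemma serves the lower bound. Its convexity step is a rank-one case of a trace inequality of Hein\"avaara \cite{Hein}, which we verify directly.

\begin{lemma}\label{le_pos}
Let $\psi,\psi_1,\psi_2,\dots$ be bounded i.i.d.\ vectors in $\R^D$ with $\E\,\psi\otimes\psi=\I$. Put $K=\E\|\psi\|^4$, $J=\E\|\psi\|^8$ and $H=m^{-1}\sum_{i\le m}\psi_i\otimes\psi_i-\I$. If $D\ge3$ and $m\ge100$, then
\[
\E\min\{1,\|H_+\|\}\gtrsim\frac{\min\{1,\sqrt{K/m}\}}{1+J/(mK^2)} .
\]
\end{lemma}

\begin{proof}
For symmetric $A$, let $\Phi(A)=\Tr(A|A|)=\|A_+\|^2-\|A_-\|^2$ and $\varphi_A(t)=\Phi(A+t\psi\otimes\psi/m)$. For smooth convex $g$, the Daleckii--Krein formula, written in an eigenbasis of $A+t\psi\otimes\psi$, gives
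\[
\frac{d^2}{dt^2}\langle\psi,g(A+t\psi\otimes\psi)\psi\rangle=2\sum_{i,j,l}g[\lambda_i,\lambda_j,\lambda_l]\,\psi(i)^2\psi(j)^2\psi(l)^2\ge0 .
\]
Here the brackets are second divided differences at the eigenvalues. Letting $g$ tend to $|\cdot|$ shows that $\varphi_A'$ is convex. Hence $\varphi_A(1)-\varphi_A(-1)\ge2\varphi_A'(0)$.

Let $(n_s)$ be a Poisson process of rate $m$, let $\tilde H_s=m^{-1}\sum_{i\le n_s}\psi_i\otimes\psi_i-s\I$, and let $\tilde H'$ be an independent copy. For $A_s=\tilde H_s-\tilde H'_{1-s}$, the generators of the two processes give
\[
\frac d{ds}\E\Phi(A_s)=m\,\E\bigl[\varphi_{A_s}(1)-\varphi_{A_s}(-1)-2\varphi_{A_s}'(0)\bigr]\ge0 .
\]
Since $\Phi$ is odd, $\E\Phi(\tilde H_1)\ge0$. Thus $\E\|(\tilde H_1)_+\|^2\ge\frac12\E\|\tilde H_1\|^2=K/(2m)$. As $K\ge D^2\ge3D$,
\[
\E\|\tilde H_1-H\|^2=\frac Dm+\frac{(K-D)\,\E|n_1-m|}{m^2}\le\Bigl(\frac13+\frac1{10}\Bigr)\frac Km .
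\]
The map $A\mapsto\|A_+\|$ is $1$-Lipschitz, so $\E\|H_+\|^2\ge K/(500m)$. Expanding the fourth power of a sum of independent centered terms gives $\E\|H\|^4\le3K^2/m^2+4J/m^3$. The Paley--Zygmund inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th_up}}

\begin{proof}
We localize as in \cite{Nussbaum}. Suppose that a kernel from one of our experiments $\mathsf E$ to another one $\mathsf F$ has error $e(h)\le1$ at the parameter $h$. Suppose also that an independent experiment $\mathsf G$ provides an estimator $\hat\theta$. Subtract the signal of $\hat\theta$ from the data of $\mathsf E$, apply the kernel, and add the signal of $\hat\theta$ to the output. This shows that
\begin{equation}\label{eq_loc}
\delta(\mathsf G\otimes\mathsf E,\mathsf G\otimes\mathsf F)\le\sup_\theta\E\,e(\theta-\hat\theta).
\end{equation}
We may assume $m\ge2$. With $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$, consider
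\[
\IMC^{m_1}\otimes\IMC^{m_2},\qquad\IMC^{m_1}\otimes\BR^{m_2},\qquad\BR^{m_1}\otimes\BR^{m_2}.
\]
Consecutive experiments share a factor, to which we apply Lemma \ref{le_pilot}. By Lemma \ref{le_local}, \eqref{eq_gamma} and \eqref{eq_loc}, each step to the right costs $O(\mu^2r^2Q/m)$. By Jensen's inequality, each step to the left costs $O(\sqrt{\mu^2r^2Q/m})$.
\end{proof}

\subsection{Proof of Theorem \ref{th_low}}

\begin{proof}
Let $V\in\R^{k\times s}$ have orthonormal columns, where $s\le r$. Take the prior $\sqrt m\,\theta=UV^\top$, with $U$ standard Gaussian in $\R^{p\times s}$. Put $\psi=xz^\top V$, and let $H,K,J$ be as in Lemma \ref{le_pos}, with $D=ps$. In $\BR$, the posterior of $U$ is a translate of $\gamma_0=\cN(0,\I/2)$. In $\IMC$, it is $\gamma_H=\cN(0,(2\I+H)^{-1})$ translated by the posterior mean $\hat U$.

Consider the symmetric convex set
\[
A=\{w:\langle H_+w,w\rangle\le\log\det(\I+H_+/2)\},
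\]
and the gain $\mathbf 1\{U-\hat U\in A\}-\gamma_0(A)\in[-1,1]$. If $(\hat U,A)$ is computed from data simulated from $\BR$, the expected gain is at most zero. Indeed, by Anderson's inequality no translate of $A$ has $\gamma_0$-measure above $\gamma_0(A)$.

With true $\IMC$ data, the expected gain is $\E[\gamma_H(A)-\gamma_0(A)]$. The set $A$ is where the density of $\gamma_{H_+}$ is at least that of $\gamma_0$. It involves only the positive eigenspace of $H$, on which $\gamma_H$ and $\gamma_{H_+}$ have the same marginal. Thus
\[
\gamma_H(A)-\gamma_0(A)=\TV(\gamma_{H_+},\gamma_0)\ge\tfrac1{100}\min\{1,\|H_+\|/2\}.
\]
Here we used \cite[Theorem 1.1]{DMR}: the distance between $\cN(0,\Sigma_1)$ and $\cN(0,\Sigma_2)$ is at least $\frac1{100}\min\{1,(\sum\lambda_i^2)^{1/2}\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-\I$. Lemma \ref{le_pos} yields
\begin{equation}\label{eq_low}
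\delta(\BR,\IMC)\gtrsim\frac{\min\{1,\sqrt{K/m}\}}{1+J/(mK^2)} .
\end{equation}

First take $s=r$. Averaging over a uniformly random $V$ shows that some $V$ has $\E\|V^\top z\|^8\le105\mu^4r^4$. Then $K\ge p^2r^2$ and $J\le105\mu^8K^2$. By \eqref{eq_low} and its transposed version, $\delta(\BR,\IMC)\ge c_\mu\min\{1,r(p+k)/\sqrt m\}$. This proves the theorem if $m<pk$.

If $m\ge pk$, assume by symmetry that $p^2\kappa_Z\ge Q/2$. Take $s=1$, with $V$ attaining $\kappa_Z$. Then $K\ge Q/2\ge pk$ and $J\le L^2K\le\mu^4mK^2$. Now \eqref{eq_low} gives the remaining bound $c_\mu\min\{1,\sqrt{Q/m}\}$.
\end{proof}

\subsection{Proof of Theorem \ref{th_fixed}}

\begin{proof}
Put $\vartheta=\sqrt m\,\theta$, and let $\mathsf E_S$ be the observation of $S^{1/2}\vartheta+G$. By sufficiency, $\IMC_\omega$ is equivalent to $\mathsf E_S$, and $\BR$ to $\mathsf E_\I$.

\emph{Upper bound.} Split each experiment into two copies with half the information. From either kind of copy we can produce $\vartheta+2G$. Its best rank-$r$ approximation has error at most $4\sqrt{2r}\|G\|_{\op}$, whose mean is $O(\sqrt{rd})$. At $\vartheta=h$, the laws in $\mathsf E_{S/2}$ and $\mathsf E_{\I/2}$ are within $\eta\|h\|$ in total variation. Two applications of \eqref{eq_loc} in each direction give the claim.

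\emph{Setting for the lower bounds.} Let $(S_0,S_1,a)$ be $(\I,S,a_+)$ or $(S,\I,a_-)$. We bound $\delta(\mathsf E_{S_0},\mathsf E_{S_1})$, and may assume that $a^4\eta^2rd$ exceeds a large absolute constant. Multiplying both observations by $S_0^{1/2}$ and using the same $G$, we represent them as
\[
T=S_0\vartheta+S_0^{1/2}G,\qquad T'=T+B\vartheta,\qquad B=S_0^{1/2}(S_1^{1/2}-S_0^{1/2}).
\]
The operators $S_0,S_1$ commute and have spectra in $[1/2,3/2]$. So $B$ is symmetric, $\|B\|_{\op}\le\eta$ and $\Tr B_+\ge a\eta d^2/3$. Let $P$ be the projection onto the range of $B_+$. For a small absolute constant $c_0$, put
\[
\lambda=c_0a^2,\qquad\tau^2=\lambda/d,\qquad\beta=r\tau^2,\qquad s=a\eta\lambda r/2000 .
\]
For a matrix $y$, let $\bar y$ be its Euclidean projection onto the convex set $\{\|\cdot\|_{\op}\le5\sqrt d\}$. Recall that a standard Gaussian matrix with at most $d$ rows and columns has expected operator norm at most $2\sqrt d$, and exceeds $3\sqrt d$ in that norm with probability at most $e^{-d/2}$.

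\emph{The prior.} Let $\gamma$ be the standard Gaussian law of $(U,V)\in\R^{p\times r}\times\R^{k\times r}$, and let $\Omega=\{U=\bar U,V=\bar V\}$. Take
\[
\vartheta=\tau UV^\top,\qquad d\nu\propto\exp(\langle S_0\vartheta,\vartheta\rangle/2)\,\mathbf 1_\Omega\,d\gamma .
\]
On $\Omega$ we have $\|\vartheta\|_{\op}\le25\sqrt{\lambda d}$ and $\|\vartheta\|\le25\sqrt{\lambda rd}$. Hence $\nu\le2e^{500\lambda rd}\gamma$.

The function $F=\|(B_+/\eta)^{1/2}(\bar U\bar V^\top)\|$ of $(U,V)$ is $\sqrt{50d}$-Lipschitz. Under $\gamma$, the matrix $UV^\top$ has covariance $r\I$, and $\E[\|UV^\top\|^2\mathbf 1_{\Omega^c}]=O(1)$. So $\E_\gamma F^2\ge ard^2/3-O(1)$, while $\operatorname{Var}_\gamma F\le50d$. It follows that $\E_\gamma F\ge d\sqrt{ar}/2$, and Gaussian concentration gives $\gamma(F<d\sqrt{ar}/4)\le e^{-ard/1600}$. For small $c_0$, we obtain
\begin{equation}\label{eq_energy}
\nu\bigl(\langle B_+\vartheta,\vartheta\rangle<a\eta\lambda rd/16\bigr)\le2e^{-ard/3200}.
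\end{equation}
Moreover, $\|S_0\vartheta\|_{\op}\le\|\vartheta\|_{\op}+\eta\|\vartheta\|\le\sqrt d$, because $\eta\sqrt r\le1/2$. Since $S_0\preceq\frac32\I$, Jensen's inequality gives $\E\|S_0^{1/2}G\|_{\op}\le\frac52\sqrt d$. By concentration, $T=\bar T$ except with probability $e^{-d/2}$.

\emph{The posterior in $\mathsf E_{S_0}$.} Define
\[
h(y)=y+\sum_{j\ge1}\tau^{2j}(\bar y\bar y^\top)^j\bar y .
\]
Then $h(0)=0$, and $y\mapsto h(y)-y$ has Lipschitz constant at most $\sum_{j\ge1}(2j+1)(25\lambda)^j\le100\lambda\le1$.

The weight in $\nu$ cancels the quadratic term of the likelihood. So the posterior given $T$ is proportional to $\exp(\tau\Tr(U^\top TV))\mathbf 1_\Omega\,d\gamma$. Suppose that $T=\bar T$, and omit the indicator for a moment. The $r$ pairs of columns $(u_l,v_l)$ are then i.i.d.\ centered Gaussian vectors with precision matrix
\[
\begin{pmatrix}\I&-\tau T\\-\tau T^\top&\I\end{pmatrix}\succeq\frac12\I ,
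\]
and block inversion gives $\E u_lv_l^\top=\tau h(T)$. Hence $\vartheta$ has mean $\beta h(T)$. The variance formula for Gaussian quadratic forms gives $\operatorname{Var}\langle A,\vartheta\rangle\le4\beta$ for $\|A\|\le1$. This Gaussian law gives $\Omega$ probability at least $1-2e^{-d/2}$. Restoring the indicator, every randomized function $A$ of $T$ with $\|A\|\le1$ therefore satisfies
\begin{equation}\label{eq_post}
\PP\bigl(|\langle A,\vartheta-\beta h(T)\rangle|>s\bigr)\le4\beta/s^2+3e^{-d/2}.
\end{equation}
Let $\rho=\|Ph(T)\|$ and $\rho_0(\vartheta)=\E[\rho\mid\vartheta]$. As a function of $G$, $\rho$ is $\sqrt6$-Lipschitz. Since $\beta\le1$,
\begin{equation}\label{eq_rho}
\PP\bigl(\beta|\rho-\rho_0(\vartheta)|>s\bigr)\le6\beta/s^2 .
\end{equation}
All the exceptional probabilities so far are $O(1/(a^4\eta^2rd))$.

\emph{A decision problem separating the experiments.} An action is a matrix $A$ with $PA=A$ and $\|A\|\le1$. It succeeds if
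\[
\langle A,\vartheta\rangle\ge\beta\rho_0(\vartheta)+3s .
\]
In $\mathsf E_{S_0}$, any action has $\langle A,h(T)\rangle\le\rho$. So it fails outside the events in \eqref{eq_post} and \eqref{eq_rho}.

In $\mathsf E_{S_1}$, take $A'=Ph(T')/\rho'$, where $\rho'=\|Ph(T')\|$ and $0/0=0$. Work on $\{T=\bar T\}$ and outside the events in \eqref{eq_energy}--\eqref{eq_rho}, using \eqref{eq_post} with $A=Ph(T)/\rho$. Then
\[
\rho\le10d,\qquad|\rho'-\rho|\le2\eta\|\vartheta\|\le d,\qquad\langle Ph(T),\vartheta\rangle\ge\beta\rho^2-\rho s .
\]
Using $PB=B_+$, the Lipschitz bound for $h(y)-y$, and $r\le d$, we get
\begin{align*}
\langle Ph(T'),\vartheta\rangle-\beta\rho\rho'
&\ge\langle B_+\vartheta,\vartheta\rangle-100\lambda\eta\|\vartheta\|^2-2\beta\rho\eta\|\vartheta\|-\rho s\\
&\ge\eta\lambda rd\,\bigl(a/16-62500\lambda-500\sqrt\lambda\bigr)-10ds\\
&\ge a\eta\lambda rd/32-10ds\ \ge\ 44ds
\end{align*}
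for small $c_0$. Thus $0<\rho'\le11d$ and $\langle A',\vartheta\rangle\ge\beta\rho+4s\ge\beta\rho_0(\vartheta)+3s$, so $A'$ succeeds.

A kernel from $\mathsf E_{S_0}$ to $\mathsf E_{S_1}$ turns $A'$ into an action in $\mathsf E_{S_0}$, and changes its success probability by at most the error of the kernel. That error is therefore at least $1-O(1/(a^4\eta^2rd))$.
\end{proof}

\subsection{Proofs of Corollary \ref{co_fixed} and Remark \ref{rm_bounded}}

\begin{proof}[Proof of Corollary \ref{co_fixed}]
Here $N\asymp\Gamma\asymp d^2$, so Lemma \ref{le_cov} gives $\eta=O_P(d/\sqrt m)$. We have $\E\|W\|^2=(\E\|\phi\|^4-N)/m\asymp d^4/m$. Separating the diagonal and off-diagonal terms of $\|W\|^2$ gives
\[
\operatorname{Var}\|W\|^2\le4L^4/m^3+2\Lambda^2/m^2=o(d^8/m^2).
\]
Hence $\|W\|^2\asymp d^4/m$ with probability tending to one. As $\eta\ge\|W\|/d$, the order of $\eta$ in probability is exactly $d/\sqrt m$. Also $\E(\Tr W)^2\le L^2/m$. Since $2\Tr W_\pm=\Tr|W|\pm\Tr W$,
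\[
a_\pm\ge\frac{\|W\|^2}{2\eta^2d^2}-\frac{|\Tr W|}{2\eta d^2}.
\]
The first term is bounded away from zero in probability, and the second is $O_P(1/d)$. If $m\gg rd^2$, then $\eta\sqrt r\to0$ in probability. So Theorem \ref{th_fixed} applies, with $\eta^2rd$ of order $rd^3/m$. The last assertion follows from Theorem \ref{th_up}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rm_bounded}]
Both lower bounds hold for the error of a kernel averaged over a prior. It suffices to bound the prior mass of the excluded parameters. The entries of $XMZ$ are $\sigma x^\top\vartheta z/\sqrt m$. Under the priors of Theorem \ref{th_low}, $x^\top\vartheta z$ is centered Gaussian with variance at most $L$. When $S_0=\I$, the prior of Theorem \ref{th_fixed} is invariant under left and right rotations and has $\|\vartheta\|_{\op}\le\sqrt d$. So $|x^\top\vartheta z|$ is stochastically dominated by $\sqrt{Ld}$ times the absolute value of a coordinate of a uniform unit vector in $\R^d$. In both cases $\PP(|x^\top\vartheta z|>t)\le2e^{-t^2/(2L)}$. Take $t=C\sqrt m/\sigma$ and sum over the $nq$ entries.
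\end{proof}

\end{document}
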